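# A Short Proof of the Alternative Theorem for Nearly Semiconvexlike Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Huang's alternative theorem for nearly $Y_+$-semiconvexlike set-valued maps $F$ in real linear topological spaces, under the original assumption that $F(D)+Y_+$ has an interior point. It consists of one elementary lemma about a line segment, proved in full, and one application of the separation theorem. Huang's necessary and sufficient conditions for weak efficiency follow, under their original hypotheses.

**Key words.** Set-valued maps, near semiconvexlikeness, alternative theorems, line segment principle, weak efficiency.

## 1. INTRODUCTION

An alternative theorem converts the unsolvability of a system of inequalities into the existence of multipliers, and many such theorems hold under weakened convexity. Illés and Kassay [1] proved one for convexlike programs with inequality and equality constraints. Frenk and Kassay [2] compared several classes of generalized convex functions and gave a Gordan–Farkas theorem for them. Yang, Yang and Chen [3] treated generalized cone-subconvexlike set-valued maps. Huang [4] (see also [5]) treated nearly semiconvexlike set-valued maps. For these maps convexity is required for only one ratio $\alpha$, up to an arbitrarily small error, and one of the two ordering cones may have empty interior. The underlying geometry is that of nearly convex sets, that is, sets closed under convex combinations with one fixed ratio. It goes back to Green and Gustin [6] and Aleman [7].

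Our purpose is to simplify the proof of the main theorem of [4], its Theorem 3.1. That proof introduces the auxiliary set $M=F(D)+(\operatorname{int}Y_{1+})\times Y_{2+}$ and needs four lemmas about it:

- $M$ is nearly convex;
- $\operatorname{int}M$ is nonempty;
- $\operatorname{int}M$ is convex;
- a functional positive on $\operatorname{int}M$ is nonnegative on $M$.

The last three are quoted from [1] or referred to arguments there. The usual proof of the third needs, in turn, the density in $[0,1]$ of the ratios obtained by iterating $\alpha$-combinations.

Here Lemma 2.1, applied directly to $F(D)+Y_+$, replaces this whole chain. We look at the first point where a segment leaves the interior of the set. This requires only a geometric sequence of points on the segment, so there is no auxiliary set and no density theorem for ratios. The only result quoted is the separation of a point from an open convex set.

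The contribution is this proof; the theorems are Huang's. The conclusion of Lemma 2.1 is the classical line segment principle, which is known for nearly convex sets (see [7]). The openness observation that starts its proof is borrowed from the textbook proof that a convex set has convex interior.

Section 2 fixes the notation and proves the lemma. Section 3 proves the alternative theorem, and Section 4 deduces the optimality conditions. The three theorems are numbered as in [4].

## 2. DEFINITIONS AND PRELIMINARIES

All spaces are real linear topological spaces, not necessarily locally convex, and $O$ is the zero vector. Convex cones contain $O$ and need not be closed or pointed. The continuous dual of $Y$ is $Y^*$. For a convex cone $C\subset Y$, put
$$C^*=\{y^*\in Y^*:\langle y,y^*\rangle\ge0\ \ \forall y\in C\}.$$

For $S\subset Y$ we write $\langle S,y^*\rangle=\{\langle y,y^*\rangle:y\in S\}$. An inequality involving a set of real numbers is meant to hold for each of its elements. The letter $D$ denotes a nonempty set, and $F(D)=\bigcup_{x\in D}F(x)$ for a map $F:D\to2^Y$.

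We use three standard facts.

**(a)** If $C$ is a convex cone and $\varepsilon>0$, then $\varepsilon\operatorname{int}C+C\subset\operatorname{int}C$. Indeed, the left side is an open subset of $C$.

**(b)** If $y^*\ne O$ and $\langle S,y^*\rangle\ge\gamma$, then $\langle\operatorname{int}S,y^*\rangle>\gamma$. Indeed, from an interior point one can move within $S$ in a direction on which $y^*$ is negative.

**(c)** (Separation theorem [8, Ch. II, 3.1].) If $U\subset Y$ is nonempty, open and convex, and $O\notin U$, then $\langle U,y^*\rangle>0$ for some $y^*\in Y^*$.

**LEMMA 2.1.** *Let $A\subset Y$, $e\in Y$, $\alpha\in(0,1)$ and $\beta=1-\alpha$ satisfy*
$$\varepsilon e+\alpha A+\beta A\subset A,\qquad\forall\varepsilon>0.\tag{2.1}$$
*Put $U=\operatorname{int}A$. Then $(1-t)v+ta\in U$ whenever $v\in U$, $a\in A$ and $0\le t<1$.*

*Proof.* The set $\alpha U+\beta A$ is open. If $w$ belongs to it, then so does $w-\varepsilon e$ for small $\varepsilon>0$, and (2.1) gives $w\in A$. An open subset of $A$ lies in $U$, so
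$$\alpha U+\beta A\subset U.\tag{2.2}$$

Write $c(t)=(1-t)v+ta$. Since $c(1)=a$ and $c(\beta^{n+1})=\alpha v+\beta c(\beta^n)$, induction and (2.2) give $c(\beta^n)\in A$ for all $n\ge0$.

Suppose the assertion fails. As $U$ is open and contains $c(0)$, there is a least $t\in(0,1)$ with $c(t)\notin U$. Choose $n\ge0$ with $\beta^{n+1}\le t<\beta^n$, and define $r$ by $t=\alpha r+\beta^{n+1}$. Then $0\le\alpha r<t-\beta t=\alpha t$. Thus $0\le r<t$, and so $c(r)\in U$. By (2.2),
$$c(t)=\alpha c(r)+\beta c(\beta^n)\in U,$$
a contradiction. $\square$

## 3. THE ALTERNATIVE THEOREM

Let $Y_{1+}\subset Y_1$ and $Y_{2+}\subset Y_2$ be convex cones with $\operatorname{int}Y_{1+}\neq\emptyset$. The interior of $Y_{2+}$ may be empty; the choice $Y_{2+}=\{O\}$ gives equality constraints. For $g:D\to2^{Y_1}$ and $h:D\to2^{Y_2}$, set
$$Y=Y_1\times Y_2,\qquad Y_+=Y_{1+}\times Y_{2+},\qquad F(x)=g(x)\times h(x).$$

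**DEFINITION 3.1** ([4]). The map $F$ is *nearly $Y_+$-semiconvexlike* if, for some $u\in\operatorname{int}Y_{1+}$ and some $\alpha\in(0,1)$,
$$\varepsilon(u,O)+\alpha F(x_1)+(1-\alpha)F(x_2)\subset F(D)+Y_+,\qquad\forall x_1,x_2\in D,\ \forall\varepsilon>0.\tag{3.1}$$

The theorem relates two systems.

**System 1.** Find $x\in D$ with $-g(x)\cap\operatorname{int}Y_{1+}\ne\emptyset$ and $-h(x)\cap Y_{2+}\ne\emptyset$.

**System 2.** Find $(y_1^*,y_2^*)\in Y_{1+}^*\times Y_{2+}^*$, not both zero, with
$$\langle g(x),y_1^*\rangle+\langle h(x),y_2^*\rangle\ge0,\qquad\forall x\in D.\tag{3.2}$$

**THEOREM 3.1 (Alternative theorem).**

(i) *A solution of System 2 with $y_1^*\ne O$ excludes any solution of System 1.*

(ii) *Assume that $F$ is nearly $Y_+$-semiconvexlike and $\operatorname{int}(F(D)+Y_+)\ne\emptyset$. If System 1 is unsolvable, then System 2 is solvable.*

*Proof.* (i) A solution $x$ of System 1 provides $p\in g(x)$ and $q\in h(x)$ with $-p\in\operatorname{int}Y_{1+}$ and $-q\in Y_{2+}$. Then $\langle p,y_1^*\rangle<0$ by (b), and $\langle q,y_2^*\rangle\le0$. This violates (3.2).

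(ii) Put $A=F(D)+Y_+$, $U=\operatorname{int}A$ and $e=(u,O)$. Since $Y_+$ is a convex cone, adding $Y_+$ to both sides of (3.1) gives (2.1). By Lemma 2.1, the nonempty open set $U$ is convex, and every point of $A$ is a limit of points of $U$ (let $t\to1$).

If $O\in U$, then $-\varepsilon e\in A$ for some $\varepsilon>0$. So there are $x\in D$, $p\in g(x)$ and $q\in h(x)$ with $-p\in\varepsilon u+Y_{1+}$ and $-q\in Y_{2+}$. By (a), this $x$ solves System 1. Hence $O\notin U$.

By (c), some $y^*=(y_1^*,y_2^*)\in Y^*$ is positive on $U$. It is therefore nonzero and, by continuity, nonnegative on $A$. Since $F(D)\subset A$, (3.2) holds.

Finally, fix $a\in A$. For $k\in Y_+$ and $\lambda>0$ we have $a+\lambda k\in A$, so $\langle a,y^*\rangle+\lambda\langle k,y^*\rangle\ge0$. Letting $\lambda\to\infty$ gives $\langle k,y^*\rangle\ge0$. Thus $y^*\in Y_+^*=Y_{1+}^*\times Y_{2+}^*$. $\square$

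**Remark (1).** The nontriviality condition in System 2 is $(y_1^*,y_2^*)\ne(O,O)$, which is what the proof in [4] establishes. It cannot be read as $y_1^*\ne O$. Take $D=Y_1=Y_2=\mathbb R$, both cones $[0,\infty)$, $g(x)=\{x\}$ and $h(x)=\{x^2\}$. All hypotheses of (ii) hold, but (3.2) forces $y_1^*=0$.

**(2).** Convexity of the closure of $A$, the property behind the closely convexlike functions considered in [2], cannot replace Lemma 2.1. Take $Y_1=Y_2=\mathbb R$, $Y_{1+}=[0,\infty)$, $Y_{2+}=\{0\}$, and $F(x)=\{x\}$ on $D=\mathbb R^2\setminus\{(s,0):s<0\}$. Then $A=D$ has nonempty interior and convex closure, yet neither system is solvable.

## 4. OPTIMALITY CONDITIONS

Let $Z_+\subset Z$ be a convex cone with nonempty interior, and let $f:D\to2^Z$. Consider the problem
$$\text{(P)}\qquad\min f(x)\quad\text{s.t.}\quad -g(x)\cap Y_{1+}\ne\emptyset,\quad -h(x)\cap Y_{2+}\ne\emptyset,$$
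and let $K\subset D$ be its feasible set.

**DEFINITION 4.1.** A pair $(x_0,y_0)$ with $x_0\in K$ and $y_0\in f(x_0)$ is *weakly efficient* for (P) if $(y_0-f(K))\cap\operatorname{int}Z_+=\emptyset$.

Put $H(x)=f(x)\times g(x)\times h(x)$ and $N_+=Z_+\times Y_{1+}\times Y_{2+}$. Near $N_+$-semiconvexlikeness of $H$ means Definition 3.1 with $Z_+\times Y_{1+}$ as the first cone. For $n^*=(z^*,y_1^*,y_2^*)$ we have
$$\langle H(x),n^*\rangle=\langle f(x),z^*\rangle+\langle g(x),y_1^*\rangle+\langle h(x),y_2^*\rangle.$$

**THEOREM 4.1.** *Assume that*

(i) *$H$ is nearly $N_+$-semiconvexlike;*

(ii) *$(x_0,y_0)$ is weakly efficient for* (P);

(iii) *$(z_0,O,O)\in\operatorname{int}(H(D)+N_+)$ for some $z_0\in Z$.*

*Then there is $n^*=(z^*,y_1^*,y_2^*)\in N_+^*$ with $z^*\ne O$ such that*
$$\min\langle H(D),n^*\rangle=\langle y_0,z^*\rangle,$$
$$\min\big(\langle g(x_0),y_1^*\rangle+\langle h(x_0),y_2^*\rangle\big)=0,\qquad\min\langle g(x_0),y_1^*\rangle=0.$$

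*Proof.* Translating $H$ by $-(y_0,O,O)$ preserves (3.1) and the nonemptiness of the interior in (iii). System 1 for the two maps $(f-y_0)\times g$ and $h$ is unsolvable, since a solution would be a point $x\in K$ with $(y_0-f(x))\cap\operatorname{int}Z_+\neq\emptyset$. Theorem 3.1 therefore gives a nonzero $n^*\in N_+^*$ with
$$\langle H(D)+N_+,n^*\rangle\ge\langle y_0,z^*\rangle.\tag{4.1}$$
By (iii) and (b), $\langle z_0,z^*\rangle>\langle y_0,z^*\rangle$. Hence $z^*\ne O$.

Restricting (4.1) to $\{y_0\}\times g(x_0)\times h(x_0)$ gives
$$\langle g(x_0),y_1^*\rangle+\langle h(x_0),y_2^*\rangle\ge0.\tag{4.2}$$
Choose $p\in g(x_0)\cap(-Y_{1+})$ and $q\in h(x_0)\cap(-Y_{2+})$. The numbers $\langle p,y_1^*\rangle$ and $\langle q,y_2^*\rangle$ are nonpositive, so by (4.2) both vanish. Equality thus holds in (4.1) at $(y_0,p,q)\in H(x_0)$, and in (4.2) at $(p,q)$. Fixing $q$ in (4.2) gives $\langle g(x_0),y_1^*\rangle\ge0$, with equality at $p$. $\square$

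**Remark.** The last minimum is over $g(x_0)$, as in [4, Corollary 4.1], and cannot be read as an infimum over $g(D)$. Take $f(x)=\{-x\}$, $g(x)=\{x\}$ and $h(x)=\{-1\}$ on $D=\mathbb R$, with all cones $[0,\infty)$ and $x_0=y_0=0$. The hypotheses hold, and necessarily $y_1^*=z^*>0$, so $\inf\langle g(D),y_1^*\rangle=-\infty$.

The sufficient condition uses no convexity. We include it for completeness, with essentially the argument of [4], and state the assumption of nonempty values that is tacit there.

**THEOREM 4.2.** *Let $f,g,h$ have nonempty values, and assume that*

(i) *$x_0\in K$ and $y_0\in f(x_0)$;*

(ii) *$\langle H(D),n^*\rangle\ge\langle y_0,z^*\rangle$ for some nonzero $n^*=(z^*,y_1^*,y_2^*)\in N_+^*$;*

(iii) *System 1 for $g,h$ is solvable, and $\operatorname{int}h(D)$ meets $-Y_{2+}$.*

*Then $(x_0,y_0)$ is weakly efficient for* (P).

*Proof.* If $z^*=O$, then $(y_1^*,y_2^*)$ solves System 2, so $y_1^*=O$ by (iii) and Theorem 3.1(i). Then $y_2^*\ne O$ and $\langle h(D),y_2^*\rangle\ge0$. By (b), $y_2^*$ is positive on $\operatorname{int}h(D)$, which is impossible because this set meets $-Y_{2+}$. Hence $z^*\ne O$.

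For $x\in K$, each of $\langle g(x),y_1^*\rangle$ and $\langle h(x),y_2^*\rangle$ contains a nonpositive number, so (ii) gives $\langle y_0-f(x),z^*\rangle\le0$. Since $z^*$ is positive on $\operatorname{int}Z_+$ by (b), the set $y_0-f(x)$ misses $\operatorname{int}Z_+$. $\square$
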